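# When existence implies uniqueness and well-posedness in a variational principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a complete metric space and let $P$ be a complete normed cone of bounded continuous functions which separates the points of $K$. Suppose that every proper lower semicontinuous function on $K$ which is bounded below attains its infimum after the addition of some arbitrarily small element of $P$. We prove that the perturbed problem is then well posed for all perturbations outside a $\sigma$-porous set, provided that the unit ball of $P$ is Lindelöf in the topology of pointwise convergence. This proviso holds if $K$ or $P$ is separable, or if the ball is pointwise compact. A counterexample shows that it cannot be omitted in general. For sets $K$ with the discrete metric it can be omitted if and only if there is no Baire irresolvable space, so that failure in the discrete case is equiconsistent with a measurable cardinal.

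2020 *Mathematics subject classification*: primary 49J27, 49K40; secondary 54E52, 03E55.

*Keywords and phrases*: Variational principle, generic property, well-posed problem, porous set, increasing function, irresolvable space.

## 1. Introduction

Let $f$ be a lower semicontinuous function, bounded below, on a complete metric space $K$. The problem

$$(P_f)\qquad\qquad f(x)\longrightarrow\min\quad\text{subject to}\quad x\in K$$

may have no solution. A variational principle asserts that a solution appears after a small change of $f$ of a prescribed kind. The perturbations are Lipschitz in the principle of Ekeland [7], linear in that of Stegall [17], smooth in that of Deville, Godefroy and Zizler [5], and plurisubharmonic, up to sign, in that of Ghoussoub and Maurey [10]. General schemes were developed by Ioffe and Zaslavski [12], Deville and Ghoussoub [4], and Lassonde and Revalski [15]. These schemes produce a solution by forcing the approximate solutions into sets of small diameter, so they give uniqueness and stability as well. Deville and Revalski [6] and Bachir [1] showed that the exceptional set is $\sigma$-porous when the perturbations can separate a point from the complement of a ball in a uniform way.

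Rubinov and Zaslavski [16] found a principle of a different kind. They worked with increasing functions on an ordered Banach space in which bounded decreasing sequences converge. Their perturbations control approximate solutions from one side only. They obtained generic existence and a greatest solution, while for uniqueness they imposed further conditions on the minimal elements of $K$. Zaslavski [19] later showed that the increasing costs without a solution form a $\sigma$-porous set. This work raises a general question: can a class of perturbations be rich enough to produce solutions, yet too poor to produce unique and stable ones?

Converse results are known for particular perturbations. Bourgain [2] proved that a separable closed bounded convex set is dentable if, for every range space, the operators attaining their supremum on it are dense. Jung, Martín and Rueda Zoca [13] strengthened the conclusion and extended it to spaces with an equivalent locally uniformly rotund norm. Fabian and Revalski [8] characterized the Banach spaces in which perturbation by parabolas works. These results rely on the geometry of the perturbations in question.

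In the present paper we treat an arbitrary complete normed cone $P$ of bounded continuous functions which separates points. We start from bare existence.

**Property (E).** Every proper lower semicontinuous function which is bounded below attains its infimum after the addition of some element of $P$ of arbitrarily small norm.

The main result is Theorem 3.1. It assumes one countability condition, that the unit ball of $P$ is pointwise Lindelöf; this is automatic for separable $K$. Under this condition, (E) implies that the perturbed problem is well posed outside a $\sigma$-porous set. The same conclusion holds in every class of costs which admits the perturbations from $P$, in a sense made precise in Section 2.

The proof has three steps. We first show that a persistent lack of compactness of approximate solutions yields a cost violating (E). We then pass from compactness to small diameter. Finally, to a set of ill-posed problems which is not $\sigma$-porous we attach a single conjugate function, and obtain a contradiction by perturbing it. The last step needs no uniform separation.

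Examples, including increasing functions, are given in Section 5. The last two sections concern cones without the countability condition. In Section 6 we construct a Banach algebra of perturbations which has property (E) and contains no well-posed function. In Section 7 we show that such a cone exists on a discrete space exactly when there is a Baire irresolvable space.

## 2. Preliminaries

Throughout, $(K,d)$ is a nonempty complete metric space and balls $B(x,r)$ are open. Denote by $\mathscr A$ the set of lower semicontinuous functions $f:K\to\mathbb R\cup\{+\infty\}$ which are bounded below and not identically $+\infty$. For $f\in\mathscr A$ and $\delta>0$ put

$$S(f,\delta)=\{x\in K: f(x)<\inf f+\delta\}.$$

If $f\le g+\eta$ and $g\le f+\eta$, then

$$S(g,\delta)\subset S(f,\delta+2\eta).\tag{1}$$

We call $f$ *well posed* if $\operatorname{diam}S(f,\delta)\to0$ as $\delta\to0$. In this case $(P_f)$ has exactly one solution and all minimizing sequences converge to it. By (1), approximate solutions of uniformly close problems are close to this solution.

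Let $H$ be a Banach space whose elements define, in a linear way, bounded continuous functions on $K$, with $\sup_K|p|\le\|p\|$. Different elements may define the same function. A *cone of perturbations* is a closed convex cone $P\subset H$, containing $0$, such that for any $x\ne y$ in $K$ some $p\in P$ satisfies $p(x)\neq p(y)$. The letter $P$ always denotes such a cone, and $P_r=\{p\in P:\|p\|\le r\}$.

In this notation (E) says that for all $f\in\mathscr A$ and $r>0$ there is $p\in P_r$ such that $f+p$ attains its infimum. We consider two further properties.

**Property (W).** For all $f\in\mathscr A$ and $r,t>0$ there are $p\in P_r$ and $\delta>0$ with $\operatorname{diam}S(f+p,\delta)\le t$.

**Property (L).** The set $P_1$ is Lindelöf in the topology of pointwise convergence on $K$.

REMARK 2.1. It is enough to check (E) for bounded $f$. Indeed, if $\|p\|<1/2$, every minimizer of $\min(f,\inf f+1)+p$ minimizes $f+p$.

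PROPOSITION 2.1. *Property* (L) *holds if $K$ is separable, if $P$ is separable, or if $P_1$ is pointwise compact.*

PROOF. The last two cases are clear. Let $K$ be separable. Consider the sets $\{p\in P_1:p(U)\subset I\}$, where $U$ belongs to a countable base of $K$ and $I$ is an open interval with rational ends. There are countably many of them, and every pointwise open subset of $P_1$ is a union of such sets. This implies (L). □

A subset $A$ of a metric space $(M,\rho)$ is *porous*, with constant $k\in\mathbb N$, if for all $a\in A$ and $r\in(0,1/k]$ the set $B(a,r)\setminus A$ contains a ball of radius $r/k$. Requiring this for all $a\in M$ changes only the constant. A countable union of porous sets is *$\sigma$-porous*. Such a set is of the first category. The following fact is standard.

PROPOSITION 2.2. *Let $A\subset M$ and let $G$ be the union of all open sets $U$ for which $A\cap U$ is $\sigma$-porous. Then $A\cap G$ is $\sigma$-porous.*

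PROOF. Well-order these open sets as $(U_\xi)$. Write $A\cap U_\xi=\bigcup_iA_{\xi,i}$, where $A_{\xi,i}$ is porous with constant $k(\xi,i)$. The sets

$$D_{\xi,n}=\{a:B(a,1/n)\subset U_\xi\}\setminus\bigcup_{\eta<\xi}U_\eta$$

cover $G$, and for fixed $n$ their mutual distances are at least $1/n$. Hence, for fixed $n,i,k$, the union of the sets $A_{\xi,i}\cap D_{\xi,n}$ with $k(\xi,i)=k$ is porous with constant $\max(k,n)$. These countably many unions cover $A\cap G$. □

We now describe the classes of costs to be considered. Let $(f_a)_{a\in M}$ be a family in $\mathscr A$ indexed by a metric space $(M,\rho)$. The next condition is modelled on the property (M) of [16].

**Property (M).** There is $\ell\ge1$ such that:

(a) $f_a\le f_b+\ell\rho(a,b)$ whenever $\rho(a,b)<1$;

(b) if $a\in M$, $0<\delta\le\gamma\le1$, $p\in P_\gamma$ and $x\in S(f_a,\delta)$, then there is $c\in M$ with $\rho(a,c)\le\ell\gamma$, $f_c(x)<+\infty$ and

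$$f_c(y)-f_c(x)\ge p(y)-p(x)-\delta\quad\text{for all }y\in K.\tag{2}$$

EXAMPLE 2.1. Fix $f\in\mathscr A$, and let $M=P$ and $f_a=f+a$. Then (M) holds with $\ell=1$ and $c=a+p$.

EXAMPLE 2.2. Let $M\subset\mathscr A$ be a set of real-valued functions with the metric $\min(1,\sup_K|f-g|)$. Suppose that

$$g=\max\bigl(f,\ f(x)+p-p(x)\bigr)\tag{3}$$

belongs to $M$ for all $f\in M$, $p\in P$ and $x\in K$. Then (M) holds with $\ell=3$. Indeed, in the situation of (b) we have $g(x)=f(x)$ and $0\le g-f\le\delta+2\gamma$. Perturbations of this type were used for quasiconvex costs in [12] and [16].

## 3. The main result

THEOREM 3.1. *Let $P$ be a cone of perturbations with property* (L). *The following assertions are equivalent:*

(i) *$P$ has property* (E);

(ii) *$P$ has property* (W);

(iii) *for every family $(f_a)_{a\in M}$ with property* (M), *the set of $a$ for which $f_a$ is not well posed is $\sigma$-porous in $M$;*

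(iv) *for every $f\in\mathscr A$, the set of $p$ for which $f+p$ is not well posed is $\sigma$-porous in $P$.*

*Without* (L), *assertions* (ii), (iii) *and* (iv) *are still equivalent and imply* (i).

## 4. Proof of the theorem

We use (E) through the following intersection property.

LEMMA 4.1. *Assume* (E). *Let $f\in\mathscr A$, $r>0$, and let $Z_1\supset Z_2\supset\cdots$ be closed subsets of $K$ such that*

$$\inf_{Z_n}(f+p)=\inf_K(f+p)\quad\text{for all }n\text{ and all }p\in P_r.$$

*Then $\bigcap_nZ_n\neq\emptyset$.*

PROOF. The function $w(x)=\sum_n2^{-n}\min(1,d(x,Z_n))$ is continuous and nonnegative, and $w\le2^{-n}$ on $Z_n$. Therefore $\inf(f+w+p)=\inf(f+p)$ for all $p\in P_r$. By (E), $f+w+p$ has a minimizer $x$ for some such $p$. Then $w(x)=0$, so $x$ belongs to every $Z_n$. □

PROPOSITION 4.1. *Assume* (E) *and* (L). *For all $f\in\mathscr A$ and $r,t>0$ there are $p\in P_r$ and $\delta>0$ such that $S(f+p,\delta)$ is covered by finitely many balls of radius $t$.*

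PROOF. Suppose this fails for $f,r,t$. Let $F$ be a nonempty finite subset of $\operatorname{dom}f=\{f<+\infty\}$ and let $k\in\mathbb N$. For each $p\in P_r$ there is $y\in\operatorname{dom}f$ with

$$d(y,F)\ge t,\qquad (f+p)(y)<\min_F(f+p)+1/k.\tag{4}$$

For fixed $y$, the set of $p$ satisfying (4) is pointwise open. By (L) there is a countable set $Y(F,k)\subset\operatorname{dom}f$ which contains a solution $y$ of (4) for each $p\in P_r$.

Start with one point of $\operatorname{dom}f$ and repeatedly adjoin these sets. We obtain a countable set $D=\{x_1,x_2,\dots\}\subset\operatorname{dom}f$ such that $Y(F,k)\subset D$ for all nonempty finite $F\subset D$ and all $k$.

Let $g$ be the greatest lower semicontinuous function with $g\le f$ on $D$. Then $g\ge f$, so $g\in\mathscr A$. For $p\in P$ the continuous function $\inf_D(f+p)-p$ does not exceed $f$ on $D$, so it does not exceed $g$ on $K$. Hence

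$$\inf_K(g+p)=\inf_D(f+p).\tag{5}$$

Put $Z_n=\{x\in\overline D:d(x,x_i)\ge t\text{ for }i\le n\}$. Let $p\in P_r$ and $m\ge n$. By (4) with $F=\{x_1,\dots,x_m\}$,

$$\inf_{Z_n}(g+p)<\min_{i\le m}(f+p)(x_i)+1/k.$$

Letting $m,k\to\infty$ and using (5), we get $\inf_{Z_n}(g+p)=\inf_K(g+p)$. Lemma 4.1 now gives a point of $\overline D$ at distance at least $t$ from $D$, which is impossible. □

PROPOSITION 4.2. *Properties* (E) *and* (L) *imply* (W).

PROOF. Fix $f,r,t$. Let $G_n$ be the set of $p\in P$ for which some $S(f+p,\delta)$ is covered by finitely many balls of radius $1/n$. It is open by (1). It is dense by Proposition 4.1, applied to the functions $f+q$ with $q\in P$. By Baire's theorem there is $p_0\in\bigcap_nG_n$ with $\|p_0\|<r$.

Put $h=f+p_0$. Every minimizing sequence of $h$ is totally bounded, so it has a subsequence converging to a minimizer. In particular, the set $C$ of minimizers of $h$ is nonempty and compact. Since $P$ separates points, compactness gives $p_1,\dots,p_k\in P$ such that

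$$x,y\in C,\quad p_i(x)=p_i(y)\ \ (i\le k)\quad\Longrightarrow\quad d(x,y)<t.\tag{6}$$

For $s\in\mathbb R^k$ put $h_s=h+\sum_is_ip_i$ and $v(s)=\inf h_s$. The function $v$ is finite and concave, hence differentiable almost everywhere. Let $e_i$ be the coordinate vectors. For $x\in S(h_s,\delta)$ and $\theta>0$ we have $v(s\pm\theta e_i)\le v(s)+\delta\pm\theta p_i(x)$, that is,

$$\frac{v(s+\theta e_i)-v(s)-\delta}{\theta}\le p_i(x)\le\frac{v(s)-v(s-\theta e_i)+\delta}{\theta}.$$

Thus, if $v$ is differentiable at $s$, the oscillation of each $p_i$ on $S(h_s,\delta)$ tends to zero with $\delta$.

Choose points of differentiability $s^n\to0$ with positive coordinates and with $p_0+\sum_is^n_ip_i\in P_r$. Suppose that $\operatorname{diam}S(h_{s^n},\delta)>t$ for all $n$ and $\delta$. Then there are $x_n,y_n\in S(h_{s^n},1/n)$ with $d(x_n,y_n)>t$ and $|p_i(x_n)-p_i(y_n)|<1/n$ for $i\le k$. By (1), both sequences are minimizing for $h$. Along a common subsequence they converge to points of $C$ which violate (6). This proves (W). □

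In the next proof, the reduction to a set which is nowhere locally $\sigma$-porous follows the approach of Zajíček [18].

PROPOSITION 4.3. *Assume* (W), *and let $(f_a)_{a\in M}$ have property* (M). *Then for each $t>0$ the set*

$$A=\{a\in M:\operatorname{diam}S(f_a,\delta)>t\text{ for all }\delta>0\}$$

*is $\sigma$-porous.*

PROOF. Suppose not. With $G$ as in Proposition 2.2, the set $N=A\setminus G$ is nonempty, and none of its nonempty relatively open subsets is $\sigma$-porous.

Let $N_k$ consist of those $a\in N$ for which $B(a,r)\setminus N$ contains a ball of radius $r/k$ whenever $0<r\le1/k$. Each $N_k$ is porous. Therefore $N^*=N\setminus\bigcup_kN_k$ is dense in $N$.

Define

$$\mu(p)=\inf_{b\in N,\ \delta>0}\ \sup_{S(f_b,\delta)}p,\qquad \varphi(x)=\sup_{p\in P_1}\bigl(\mu(p)-p(x)\bigr).$$

The function $\varphi$ is lower semicontinuous, $0\le\varphi\le2$, and

$$\inf(\varphi+p)\ge\mu(p)\quad\text{for }p\in P_1.\tag{7}$$

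We claim that

$$\lim_{\delta\to0}\ \sup_{S(f_a,\delta)}\varphi=0\quad\text{for each }a\in N^*.\tag{8}$$

Let $a\in N^*$ and $k\ge2$. Since $a\notin N_k$, there is $r\le1/k$ such that every ball of radius $r/k$ inside $B(a,r)$ meets $N$. Put $\gamma=r/(2\ell)$ and $\delta=\gamma/k$.

Take any $x\in S(f_a,\delta)$ and $p\in P_1$, and let $c$ be given by (M)(b) for the perturbation $\gamma p$. Since $\rho(a,c)\le r/2$, there is $b\in N\cap B(c,r/k)$. By (M)(a), the functions $f_b$ and $f_c$ differ by at most $\ell r/k=2\ell^2\delta$. For $y\in S(f_b,\delta)$, relations (1) and (2) give

$$\gamma\bigl(p(y)-p(x)\bigr)\le f_c(y)-f_c(x)+\delta\le(2+4\ell^2)\delta.$$

Hence $\mu(p)-p(x)\le(2+4\ell^2)/k$. The number $\delta$ depends neither on $p$ nor on $x$, so $\varphi\le(2+4\ell^2)/k$ on $S(f_a,\delta)$. This proves (8).

Now apply (W) to $\varphi$. There are $p\in P_1$ and $\eta>0$ with $\operatorname{diam}S(\varphi+p,2\eta)\le t$. Choose $b\in N$ and $\delta>0$ such that $p<\mu(p)+\eta$ on $S(f_b,\delta)$. Since $N^*$ is dense in $N$, (M)(a) and (1) provide $a\in N^*$ with $S(f_a,\delta/2)\subset S(f_b,\delta)$. By (8) and (7), for small $\delta'>0$ we have

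$$\varphi+p<\mu(p)+2\eta\le\inf(\varphi+p)+2\eta\quad\text{on }S(f_a,\delta').$$

Thus $\operatorname{diam}S(f_a,\delta')\le t$, although $a\in A$. □

PROOF (of Theorem 3.1). Proposition 4.2 shows that (i) implies (ii), and only this implication uses (L). Proposition 4.3 with $t=1/n$, $n\in\mathbb N$, shows that (ii) implies (iii). By Example 2.1, (iii) implies (iv). Since $P$ is complete, the complement of a $\sigma$-porous set contains elements of arbitrarily small norm. So (iv) implies both (i) and (ii). □

## 5. Examples

We first return to increasing functions. Let $X$ be a Banach space ordered by a closed convex normal cone, and assume that every norm-bounded decreasing sequence converges. This is the property (A) of [16]. Put $\lambda(x)=\inf\{\|z\|:z\ge x\}$. By [16, Proposition 6.1], $\lambda$ is sublinear and increasing, and $0\le\lambda\le\|\cdot\|$. Since the cone is closed, $\lambda(x)=0$ exactly when $x\le0$.

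COROLLARY 5.1. *Let $K$ be a nonempty closed bounded subset of such a space $X$.*

(a) *For all $f\in\mathscr A$ and $\gamma>0$ there is $x\in K$ such that $f+\gamma\lambda(\cdot-x)$ is well posed, with solution $x$.*

(b) *Let $M$ be the space of real-valued lower semicontinuous increasing functions on $K$ which are bounded below by a fixed constant, with the metric of Example* 2.2. *The functions which are not well posed form a $\sigma$-porous subset of $M$. The same holds in the subspace of continuous functions and, for convex $K$, in the subspaces of convex and of quasiconvex functions.*

PROOF. Choose $R\ge1$ with $\|x\|\le R$ on $K$. Let $H$ be the space of Lipschitz functions on $X$ with the norm $|p(0)|+R\operatorname{Lip}(p)$, and let $P$ be the cone of its convex increasing elements. The translates of $\lambda$ separate points, and $P_1$ is pointwise compact by Tychonoff's theorem.

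Property (E) follows from the existence argument of [16], which we recall. Given $f_0=f$ and $\gamma>0$, choose recursively

$$x_n\in S(f_n,\gamma4^{-n}),\qquad f_{n+1}=f_n+\gamma2^{-n}\lambda(\cdot-x_n).$$

Since $\inf f_{n+1}\le f_n(x_n)$, we have $f_{n+1}(x_{n+1})<\inf f_n+2\gamma4^{-n}$. Hence $\lambda(x_{n+1}-x_n)<2^{1-n}$. Take $z_n\ge x_{n+1}-x_n$ with $\|z_n\|<2^{1-n}$. The sequence $x_n+\sum_{i\ge n}z_i$ is bounded and decreasing, so $x_n$ converges to some $\bar x\in K$.

The function $p=\sum_n\gamma2^{-n}\lambda(\cdot-x_n)$ belongs to $P_{4R\gamma}$. For $m\le n$ we have $f_m(x_n)\le\inf(f+p)+\gamma4^{-n}$. Letting $n\to\infty$ and then $m\to\infty$ shows that $\bar x$ minimizes $f+p$. Thus Theorem 3.1 applies.

Each class in (b) is closed under the operation (3), which proves (b). For (a), take $p\in P_\gamma$ such that $f+p$ is well posed, with solution $x$. Since $p$ is increasing and $\gamma$-Lipschitz, $p(y)-p(x)\le\gamma\lambda(y-x)$. Therefore

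$$f(y)+\gamma\lambda(y-x)-f(x)\ge(f+p)(y)-(f+p)(x),$$

and (a) follows. □

Thus, for bounded $K$, the assumptions on minimal elements in [16, Section 7] are unnecessary for these classes. With a suitable centre, the one-sided perturbation of [16] localizes approximate solutions in norm.

EXAMPLE 5.1. Let $K$ be a closed bounded subset of a Banach space $X$, and let $P$ be any weak\* closed convex cone in $X^*$ which separates the points of $K$. After rescaling the norm, $P$ is a cone of perturbations, and (L) holds by Alaoglu's theorem. So assertions (i)–(iv) are equivalent, with no separability assumption. For $P=X^*$, property (E) holds when $X$ has the Radon–Nikodým property [17].

EXAMPLE 5.2. Let $K$ be a closed bounded subset of a complex Banach space with the analytic Radon–Nikodým property. Every bounded upper semicontinuous function on $K$ attains its maximum after the addition of a plurisubharmonic function with arbitrarily small Lipschitz constant [10]. Let $H$ be as in Corollary 5.1, and let $P$ consist of those $p$ for which $-p$ is plurisubharmonic. Then $P_1$ is pointwise compact and (E) holds by Remark 2.1. Hence the exceptional set in this principle is $\sigma$-porous.

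## 6. A counterexample

We now show that (L) cannot be dropped from Theorem 3.1. The space $C_b(K)$ carries the supremum norm, and $\mathbf 1_B$ denotes the characteristic function of $B$.

THEOREM 6.1. *There are a complete metric space $K$ and a closed subalgebra $P$ of $C_b(K)$, separating points, such that $P$ has property* (E) *and no $p\in P$ is well posed.*

The following criterion will be used here and in Section 7.

LEMMA 6.1. *Let $\mathscr B$ be a family of clopen subsets of $K$ which is closed under finite intersections. Let $P\subset C_b(K)$ be a closed convex cone containing $\mathbf 1_{K\setminus B}$ for all $B\in\mathscr B$. Suppose that for all $f\in\mathscr A$ and $r>0$ the set $Z=\{f\le\inf f+r\}$ contains a point $x$ such that*

$$\text{for each }q<f(x)\text{ there is }B\in\mathscr B\text{ with }x\in B\subset\{f>q\}.\tag{9}$$

*Then $P$ has property* (E).

PROOF. Choose $B_1\supset B_2\supset\cdots$ in $\mathscr B$, containing $x$, with $f>f(x)-r2^{-n}$ on $B_n$. Put $p=\sum_{n\ge1}r2^{-n}\mathbf 1_{K\setminus B_n}$. Then $p\in P_r$ and $p(x)=0$.

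If $y$ belongs to all $B_n$, then $f(y)\ge f(x)$. Otherwise let $n$ be the first index with $y\notin B_n$. Then $p(y)=r2^{1-n}$ and $f(y)\ge f(x)-r2^{1-n}$. So $x$ minimizes $f+p$. □

The construction below uses a space of decreasing sequences of large sets, an idea found in Frankiewicz and Kunen [9]. The sets $O_k$ are adapted from the construction of remote points; see Chae and Smith [3].

PROOF (of Theorem 6.1). *The space.* Let $J=\{0,1\}^{\mathbb N}$. A *node* is a finite, possibly empty, decreasing sequence $s=(I_1,\dots,I_n)$ of uncountable subsets of $J$ such that, for each $i$, all elements of $I_i$ have the same first $i$ coordinates. We write $|s|=n$ and put $I_0=J$.

Let $K$ consist of the infinite sequences $x=(I_i)$ all of whose initial segments $x|n$ are nodes and for which $\bigcap_iI_i\ne\emptyset$. This intersection is a single point $j(x)$. For $x\ne y$ put $d(x,y)=1$ if $j(x)\ne j(y)$. Otherwise put $d(x,y)=2^{-n}$, where $n$ is the first index at which $x$ and $y$ differ. Along a Cauchy sequence, $j(x)$ and each entry are eventually constant. So $K$ is complete.

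Put $K_j=\{x:j(x)=j\}$. The *cylinder* $[s]$ is the set of $x\in K$ extending the node $s$. All these sets are clopen. The last entry of $s$ contains uncountably many of its own condensation points, and each of them equals $j(x)$ for some $x\in[s]$. Hence every cylinder has diameter $1$.

Let $\tau$ be the topology generated by the cylinders. It is weaker than the metric topology. Call $N\subset K$ *rare* if every node $s$ has an extension $e(N,s)$ whose cylinder misses $N$, and fix such extensions.

*The algebra.* For a rare set $N$ define $O_1(N,s)=[e(N,s)]$ and

$$O_{k+1}(N,s)=[e(N,s)]\cup\bigcup\{O_k(N,u):u\text{ extends }s,\ |u|\le|e(N,s)|\}.$$

Cylinders of a fixed length form a $\tau$-open partition of $K$. By induction, $O_k(N,s)$ is a $\tau$-clopen subset of $[s]\setminus N$. Moreover, for any rare sets $N_1,\dots,N_k$,

$$O_k(N_1,s)\cap\dots\cap O_k(N_k,s)\quad\text{contains a cylinder.}\tag{10}$$

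This is clear for $k=1$. Given $k+1$ sets, choose $i$ for which $u=e(N_i,s)$ has the least length. By induction, the $k$ sets $O_k(N_m,u)$ with $m\ne i$ contain a common cylinder. It lies in $[u]\subset O_{k+1}(N_i,s)$, and in $O_{k+1}(N_m,s)$ for each $m\neq i$. This proves (10).

For $j\in J$ let $R_j$ be the set of nodes $(I_1,\dots,I_n)$, $n\geq1$, with $j\in I_{n-1}\setminus I_n$. Their cylinders partition $K\setminus K_j$. For rare $N$ put

$$U(j,N)=K_j\cup\bigcup_{s\in R_j}O_{|s|}(N,s).$$

Both $U(j,N)\setminus K_j$ and $K\setminus U(j,N)$ are $\tau$-open. Hence $U(j,N)$ is clopen in the metric topology. Also

$$U(j,N)\cap N\subset K_j.\tag{11}$$

Let $\mathscr B$ be the algebra of sets generated by the cylinders and all the $U(j,N)$. Let $P$ be the closed linear span of $\{\mathbf 1_B:B\in\mathscr B\}$. This is a closed subalgebra of $C_b(K)$ which separates points.

*Failure of well-posedness.* Let $x=(I_i)\in B\in\mathscr B$ and $j=j(x)$. Consider a generator of $\mathscr B$, or the complement of one, which contains $x$. It is a $\tau$-neighbourhood of $x$ unless it has the form $U(j,N)$. So $B$ contains a set

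$$[x|n]\cap U(j,N_1)\cap\dots\cap U(j,N_k),$$

and we may assume $n\ge k\ge 1$. The node $s=(I_1,\dots,I_n,I_{n+1}\setminus\{j\})$ belongs to $R_j$. By (10), with repetitions among the $N_i$, the sets $O_{n+1}(N_i,s)$ contain a common cylinder. Thus every nonempty member of $\mathscr B$ contains a cylinder.

Given $p\in P$ and $\delta>0$, approximate $p$ within $\delta/3$ by a $\mathscr B$-simple function. The set where that function is least is a nonempty member of $\mathscr B$ inside $S(p,\delta)$. Hence $\operatorname{diam}S(p,\delta)=1$.

*Existence.* We apply Lemma 6.1. Let $c=\inf f+r$ and $Z=\{f\le c\}$.

Suppose first that $Z$ is rare. Take any $x\in Z$ and $q<f(x)$. By lower semicontinuity, $f>q$ on $[x|n]\cap K_{j(x)}$ for some $n$. Also $f>q$ outside $Z$. By (11), the set $B=[x|n]\cap U(j(x),Z)$ satisfies (9).

Suppose now that $Z$ is not rare. Then there is a node $s_0$ such that $Z$ meets the cylinder of every extension of $s_0$. For a node $s$ and $q\in\mathbb Q\cup\{c\}$ put

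$$Y(s,q)=\{j\in J:f>q\text{ on }[s]\cap K_j\}.$$

By closing off in countably many steps, we find a countable algebra $\mathscr C$ of subsets of $J$ with the following properties. It contains the clopen subsets of $J$ and the entries of $s_0$. It contains all $Y(s,q)$ whenever it contains the entries of $s$.

Choose a point $j$ in the last entry of $s_0$ which lies in no countable member of $\mathscr C$. Enumerate the members of $\mathscr C$ containing $j$ and take successive finite intersections, all of which are uncountable. In this way we extend $s_0$ to a point $x=(I_i)\in K_j$ with entries in $\mathscr C$, such that every member of $\mathscr C$ containing $j$ contains some $I_i$.

Let $q\in\mathbb Q\cup\{c\}$ and $q<f(x)$. By lower semicontinuity, $j\in Y(x|n,q)$ for some $n\ge|s_0|$. This set belongs to $\mathscr C$, so it contains $I_m$ for some $m\ge n$. Every $y\in[x|m]$ has $j(y)\in I_m$, and hence $f>q$ on $[x|m]$. For $q=c$ this would contradict the choice of $s_0$, so $x\in Z$. For rational $q$ it gives (9). □

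## 7. A modification of the main theorem for discrete spaces

In this section $K$ carries the discrete metric, with values $0$ and $1$. A *Baire irresolvable space* is a nonempty $T_1$ Baire space which has no isolated points and does not contain two disjoint dense sets. Kunen, Szymański and Tall [14] proved that the existence of such a space is equiconsistent with the existence of a measurable cardinal, and that there is none under the axiom of constructibility.

THEOREM 7.1. *The following assertions are equivalent:*

(i) *on every set with the discrete metric, every cone of perturbations with property* (E) *has property* (W);

(ii) *there is no Baire irresolvable space.*

We need some notation. Assume (E), and fix $f\in\mathscr A$ and a nonempty convex relatively open set $V\subset P$. Write $S_p(\delta)=S(f+p,\delta)$. For $A\subset K$ put

$$T(A)=\{p\in V:\inf_A(f+p)=\inf_K(f+p)\}.$$

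Thus $p\in T(A)$ exactly when $A$ meets every $S_p(\delta)$. The set $T(A)$ is closed in $V$, and $T(A\cup B)=T(A)\cup T(B)$. Call $A$ *null* if $T(A)$ is nowhere dense in $V$. For $W\subset V$ let $\operatorname{Min}(W)$ be the set of points which minimize $f+p$ for some $p\in W$.

LEMMA 7.1. *Let $W\subset V$ be nonempty and open.*

(a) *If $W\subset T(A)$, then $W\subset T(A\cap\operatorname{Min}(W))$.*

(b) *If $W\subset T(A)$, then $A$ meets every set $S_q(\delta)$, $q\in V$, which meets $\operatorname{Min}(W)$.*

(c) *If $A_1\supset A_2\supset\cdots$ and $W\subset T(A_n)$ for all $n$, then $\bigcap_nA_n\ne\emptyset$.*

(d) *A countable union of null sets is null.*

PROOF. (a) Let $p\in W$. Apply (E) to the function equal to $f+p$ on $A$ and to $+\infty$ elsewhere. We obtain $p'\in W$, arbitrarily close to $p$, such that $f+p'$ attains its infimum over $A$. This is also its infimum over $K$. Hence $p'\in T(A\cap\operatorname{Min}(W))$, and this set is closed.

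(b) Write $g_p=f+p-\inf(f+p)$. Let $x\in S_q(\delta)$ minimize $f+p$, where $p\in W$. Choose $s\in(0,1)$ with $(1-s)p+sq\in W$. The function $(1-s)g_p+sg_q$ then has the same infimum over $A$ as over $K$, and its value at $x$ is less than $s\delta$. So it is less than $s\delta$ at some $y\in A$, and then $g_q(y)<\delta$.

(c) Apply Lemma 4.1 to $f+p$, where $p\in W$.

(d) Suppose that the $A_n$ are null and that $T(A)$ contains a nonempty open set, where $A=\bigcup_nA_n$. That open set is contained in $T(A\setminus(A_1\cup\dots\cup A_n))$ for every $n$. This contradicts (c). □

LEMMA 7.2. *There are $A\subset K$ and a nonempty open set $W\subset T(A)$ such that $W\cap T(A')\cap T(A'')$ is nowhere dense for all disjoint $A',A''\subset A$.*

PROOF. Suppose not. We show that every set $A$ with $T(A)=V$ contains two disjoint sets with the same property.

Call two disjoint sets *twins* if they meet exactly the same sets $S_q(\delta)$, $q\in V$, $\delta>0$. By Zorn's lemma, $A$ contains a maximal pair of twins $A',A''$. Then $T(A')=T(A'')$.

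Suppose that $W=V\setminus T(A')$ is nonempty. We have $W\subset T(A\setminus(A'\cup A''))$. By our supposition, there are disjoint $B',B''\subset A\setminus(A'\cup A'')$ and a nonempty open set $W'\subset T(B')\cap T(B'')$. By Lemma 7.1(a) and (b), the sets $B'\cap\operatorname{Min}(W')$ and $B''\cap\operatorname{Min}(W')$ are nonempty twins. Adding them to $A'$ and $A''$ contradicts maximality. Hence $T(A')=T(A'')=V$.

Starting with $K$ and splitting repeatedly, we get disjoint sets $A_1,A_2,\dots$ with $T(A_n)=V$. The sets $\bigcup_{k\ge n}A_k$ contradict Lemma 7.1(c). □

PROOF (of Theorem 7.1). (ii) *implies* (i). Let $P$ have (E) but not (W). We construct a Baire irresolvable space. There are $f$ and $V$ as above such that every $S_p(\delta)$, $p\in V$, has at least two points. We make two reductions.

First we arrange that all singletons are null. Suppose that $x$ minimizes $f+p$ for all $p$ in a nonempty open subset of $V$. Replace $V$ by a nonempty convex open part of this subset. No $y\ne x$ can minimize $f+p$ for all $p$ in a nonempty open subset of the new $V$. Indeed, comparing $p$ with $p+sq$ for small $s>0$ would give $q(x)=q(y)$ for all $q\in P$. Now redefine $f(x)=+\infty$. The infima of $f+p$, $p\in V$, do not change, because each $S_p(\delta)$ had a second point. All singletons are now null.

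Next take $A$ and $W$ from Lemma 7.2. Put $f=+\infty$ outside $A$, and replace $V$ by a nonempty convex open subset of $W$. Again the infima do not change. Singletons remain null, and now

$$T(B)\cap T(K\setminus B)\text{ is nowhere dense for every }B\subset K.\tag{12}$$

Let $Y=\operatorname{Min}(V)$. By Lemma 7.1(a), $T(Y)=V$, so $Y\ne\emptyset$ and $K\setminus Y$ is null by (12). Declare $G\subset Y$ open if for each $x\in G$ there are $p\in V$ and $\delta>0$ such that $x$ minimizes $f+p$ and $S_p(\delta)\setminus G$ is null.

Unions of open sets are open, and so is $Y$. If $x$ minimizes $f+p$ and $f+q$, then it minimizes $f+(p+q)/2$, and

$$S_{(p+q)/2}(\delta/2)\subset S_p(\delta)\cap S_q(\delta).$$

So finite intersections of open sets are open, and we have defined a topology. Null subsets of $Y$ are closed, so it is $T_1$. By (1), no $S_p(\delta)$ is null. Hence nonempty open sets are not null, and there are no isolated points.

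We claim that every set $B\subset Y$ which is not null has nonempty interior. Put $W=V\setminus T(K\setminus B)$ and $G=\operatorname{Min}(W)$. Then $G\subset B$, and $W\subset T(G)$ by Lemma 7.1(a). Consequently

$$T(B\setminus G)\subset\bigl(T(B)\cap T(K\setminus B)\bigr)\cup\bigl(T(G)\cap T(K\setminus G)\bigr).$$

By (12), $B\setminus G$ is null, so $G\ne\emptyset$. Each $x\in G$ minimizes $f+p$ for some $p\in W$, and $S_p(\delta)\subset B$ for small $\delta$. Thus $G$ is open, and the claim follows.

The dense subsets of $Y$ are therefore exactly those with null complement. By Lemma 7.1(d), every countable intersection of dense sets is dense. So $Y$ is Baire and irresolvable.

(i) *implies* (ii). Let $Y$ be a Baire irresolvable space. As observed by Hewitt [11], it has a nonempty open subspace $K$ all of whose nonempty open subsets are irresolvable. Indeed, otherwise a maximal disjoint family of resolvable open sets would have dense union, and $Y$ would be resolvable.

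In $K$, sets with empty interior are nowhere dense. Since $K$ is Baire, they form a $\sigma$-ideal $\mathscr I$. It contains the singletons and no nonempty open set. Let

$$\mathscr B=\{G\setminus N:G\text{ open in }K,\ N\in\mathscr I\}.$$

This family is closed under finite intersections, and its nonempty members are infinite.

Give $K$ the discrete metric; interiors below still refer to the original topology. Let $P\subset\ell_\infty(K)$ be the closed convex cone generated by the functions $\mathbf 1_{K\setminus B}$, $B\in\mathscr B$. It contains every $\mathbf 1_{\{x\}}$, so it separates points.

If $p=\sum_{i\le n}c_i\mathbf 1_{K\setminus B_i}$ with $c_i\ge0$, and $x\in K$, then $p\le p(x)$ on the intersection of those $B_i$ which contain $x$. This intersection is infinite. By approximation, $S(p,\delta)$ is infinite for all $p\in P$ and $\delta>0$. So (W) fails.

To prove (E) we use Lemma 6.1. If $Z\in\mathscr I$, any $x\in Z$ satisfies (9) with $B=(K\setminus Z)\cup\{x\}$. If $Z\notin\mathscr I$, choose $x\in Z$ outside the set

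$$\bigcup_{q\in\mathbb Q}\bigl(\{f>q\}\setminus\operatorname{int}\{f>q\}\bigr)\in\mathscr I.$$

Then (9) holds for rational $q$ with $B=\operatorname{int}\{f>q\}$, and hence for all $q$. Thus (i) fails. □

Given a measurable cardinal, even generic existence for all costs does not imply uniqueness.

EXAMPLE 7.1. Let $\mathscr U$ be a countably complete nonprincipal ultrafilter on a set $K$. Let $P\subset\ell_\infty(K)$ consist of the nonnegative functions which vanish on a member of $\mathscr U$. This is a cone of perturbations, and every $p\in P$ has infinitely many minimizers.

Let $f\in\mathscr A$ and $p\in P$. By countable completeness, $h=f+p$ has a constant value $c\le+\infty$ on some $A\in\mathscr U$. Suppose that $h$ has no minimizer, so that $\inf h<c$. Given $\varepsilon>0$, choose $x$ with $h(x)<\min(c,\inf h+\varepsilon)$. The function $h+2\varepsilon\mathbf 1_{K\setminus(A\cup\{x\})}$ attains its minimum at $x$, and so does every function uniformly close enough to it. Hence, for each $f$, the perturbations which give no solution form a nowhere dense subset of $P$.

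Theorem 6.1 needs no additional axioms, but it provides only a dense set of solvable problems. We do not know whether one can construct in ZFC a cone which gives a residual set of solvable problems for every cost and fails (W). By Theorem 3.1 such a cone would fail (L), and by Theorem 7.1 the construction could not use the discrete metric.
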